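# THE PRICE OF TRANSITIVITY: NEAR-MINIMAX RATES FOR SINKHORN- AND WASSERSTEIN-ROBUST PREFERENCE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein and Sinkhorn variants of direct preference optimization (DPO) have been analyzed for log-linear policies. We determine what entropic smoothing buys for general policy classes. Performance is measured by the robust preference error: the largest probability, over a transport ball, that a policy misorders a comparison. Suppose that the class has VC dimension $d\ge2$ on comparisons and that there are $N$ responses. Let $K$ be the effective Sinkhorn radius divided by the regularization parameter, with $K=\infty$ for the Wasserstein ball. In the worst case over classes, countable prompt spaces, bounded costs and known reference measures, the minimax excess error from $n$ samples, among all learners that output a policy, is

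$$\min\Big\{1,\sqrt{d\,\min\{N,1+K\}/n}\Big\}$$

up to a factor $O(\log^2 n)$. The worst-case sample complexity under Wasserstein shift is therefore linear in the number of responses, although the same comparisons can be classified robustly with no dependence on $N$. The obstruction is that a policy must rank responses transitively. Entropic smoothing caps this cost at $1+K$. We also show that exact empirical Sinkhorn minimization achieves $O(\log n\sqrt{d(1+K)/n})$ for every bounded loss class of pseudo-dimension $d$. For the bounded DPO loss, this is optimal up to the logarithm among learners that stay in the class.

## 1 INTRODUCTION

DPO fits a policy to pairwise preferences through an implicit reward (Rafailov et al., 2023). The result is commonly judged by its preference accuracy, the fraction of comparisons that this reward orders correctly. Because the test distribution may differ from the training distribution, recent methods optimize against a ball of distributions.

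Xu et al. (2025) introduced Wasserstein-DPO (WDPO) and proved an $n^{-1/4}$ parameter bound. Our starting point is Sinkhorn-DPO (SDPO; Anonymous, 2027), which uses the entropically regularized ball of Wang et al. (2026) and gives a near-$n^{-1/2}$ bound. Both analyses assume log-linear policies and a coverage condition, and the SDPO paper leaves richer classes open. A comparison of two upper bounds also does not show that one problem is harder than the other. This raises a question: for general policy classes, does entropic smoothing reduce the number of comparisons that any algorithm needs, and by how much?

Robust classification suggests that there should be little to gain. Robust empirical minimization can fail for classes of VC dimension one (Montasser et al., 2019). However, a vote over bagged minimizers learns every VC class at the usual non-robust rate, for arbitrary perturbation sets (Montasser, 2026; Hanneke & Shaeiri, 2026). These learners do not return a policy when applied to preferences, because a majority of rankings can contain Condorcet cycles. Alon et al. (2026) face the same difficulty when learning a ranking from counterexamples.

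We show that no algorithm can avoid this difficulty in robust learning, and we determine its cost. Up to logarithms, excess robust error $\alpha$ requires, in the worst case,

$$n\asymp d\,\min\{N,\,1+K\}/\alpha^2$$

comparisons. Under Wasserstein shift, finite VC dimension thus gives no guarantee that is uniform in the number of responses. This happens already for a reward consisting of one known feature and one threshold unit. Under Sinkhorn shift, the factor $N$ is capped by the adversary's information budget $K$. The hard instances use a specially chosen cost and a number of prompts exponential in $\min\{N,K\}$.

Earlier bounds for transport-robust learning use sup-norm covering numbers (Lee & Raginsky, 2018; Azizian et al., 2023; Birrell & Shen, 2026), which can be infinite for VC classes. Raman et al. (2023) treat Lipschitz relaxations of the robust loss, but the relevant Lipschitz constant here is exponential in the inverse temperature. Attias et al. (2022) obtain a factor $\log k$ for perturbation sets of size $k$, and our factor $K$ is an analogue for an average entropy budget. None of these works studies the cost of a transitive output.

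We make three contributions. First, we prove the lower bound for all learners that output a policy, by hiding a tree of hypotheses behind short Condorcet cycles. Second, we match it with a supermajority algorithm and with empirical Sinkhorn minimization. Third, we extend the SDPO risk guarantee to bounded losses of finite pseudo-dimension, without coverage or convexity, and show that its dependence on $K$ is necessary for learners that stay in the class.

## 2 PROBLEM FORMULATION

Let $\mathcal S$ be a countable set of prompts and $\mathcal A$ a set of $N\ge2$ responses. A comparison $z=(s,a^+,a^-)$, with $a^+\ne a^-$, records that $a^+$ was preferred. Let $\mathcal Z$ be the set of comparisons. We observe $n\ge3$ independent draws from an arbitrary distribution $P_o$, with empirical distribution $P_{o,n}$. We write $Pf$ for $\mathbb E_P f$. The letters $C$ and $\gamma$ denote positive universal constants that may change from line to line.

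A strictly positive policy $\pi$ has implicit reward $r=\beta\log(\pi/\pi_{\rm ref})$. Every function $r:\mathcal S\times\mathcal A\to\mathbb R$ arises in this way, up to a constant for each prompt, so we identify policies with rewards. The margin, DPO loss and preference error are

$$h_r(z)=r(s,a^+)-r(s,a^-),\qquad \ell_r=\log(1+e^{-h_r}),\qquad e_r=\mathbf 1\{h_r\le0\}.$$

**Assumption 2.1 (Known cost and reference measure).** *The cost $c:\mathcal Z^2\to[0,\bar c]$ satisfies $c(x,x)=0$, and $\nu$ is a probability measure on $\mathcal Z$. Both are known to the learner.*

For $\epsilon>0$, let $Q_x(z)\propto e^{-c(x,z)/\epsilon}\nu(z)$ and $D_x(\kappa)=\epsilon\,\mathrm{KL}(\kappa\|Q_x)$. For $\epsilon=0$, let $Q_x=\delta_x$ and $D_x(\kappa)=\mathbb E_{z\sim\kappa}c(x,z)$. Given $\bar\rho>0$, the robust risk of a bounded function $f$ is

$$F_P(f)=\sup\Big\{\sum_xP(x)\,\kappa_xf\;:\;\sum_xP(x)D_x(\kappa_x)\le\bar\rho\Big\},\tag{1}$$

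where each $\kappa_x$ is a distribution on $\mathcal Z$. This is the Sinkhorn ball with effective radius $\bar\rho$ when $\epsilon>0$, and the Wasserstein ball when $\epsilon=0$. Put $K=\bar\rho/\epsilon\in(0,\infty]$. The robust preference error is $\mathrm{Err}_P(r)=F_P(e_r)$.

**Proposition 2.2 (Dual form; cf. Blanchet & Murthy, 2019; Wang et al., 2026).** *For $f:\mathcal Z\to[0,1]$ and $\lambda>0$, let $\tau=\lambda\epsilon$ and*

$$\Psi_{f,\lambda}(x):=\sup_\kappa\{\kappa f-\lambda D_x(\kappa)\}=\begin{cases}\sup_z\{f(z)-\lambda c(x,z)\},&\epsilon=0,\\ \tau\log Q_xe^{f/\tau},&\epsilon>0.\end{cases}$$

*Then $\Psi_{f,\lambda}$ takes values in $[0,1]$, is nonincreasing in $\lambda$, and*

$$F_P(f)=\inf_{\lambda>0}\{\lambda\bar\rho+P\Psi_{f,\lambda}\}.\tag{2}$$

*Restricting $\lambda$ to $\Lambda=\{i/(n\bar\rho):1\le i\le n\}$ raises the infimum by at most $1/n$.*

**Remark 2.3 (Radius convention).** The SDPO paper defines entropy relative to the product of the marginals, but its dual formula and analysis use a fixed $\nu$. We follow the latter. Its radius is $\rho=\bar\rho+P_oc_0$, where $c_0(x)=-\epsilon\log\mathbb E_{z\sim\nu}e^{-c(x,z)/\epsilon}\in[0,\bar c]$. If $\rho$ is given instead of $\bar\rho$, the empirical problem uses the effective radius $(\rho-P_{o,n}c_0)_+$. Since (1) is concave and nondecreasing in the radius, this adds at most $\bar c/(\bar\rho\sqrt n)$ to (5) below. In our lower bounds $c_0$ is constant, so the conventions are equivalent.

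**Assumption 2.4 (General policy class).** *The class $\mathcal R$ of rewards is nonempty, and $\{e_r:r\in\mathcal R\}$ has VC dimension at most $d$, where $d\ge1$.*

For fixed $(d,N,\epsilon,\bar\rho)$, the minimax excess error is

$$\mathfrak M_n=\sup_{\mathcal S,\mathcal R,c,\nu}\ \inf_{\hat r}\ \sup_{P_o}\Big\{\mathbb E\,\mathrm{Err}_{P_o}(\hat r)-\inf_{r\in\mathcal R}\mathrm{Err}_{P_o}(r)\Big\}.$$

The outer supremum is over instances satisfying Assumptions 2.1 and 2.4. The learner $\hat r$ may be randomized and may output any policy, inside or outside $\mathcal R$.

## 3 THEORETICAL PROPERTIES OF THE ROBUST ENVELOPE

This section gives three structural lemmas, proved in Appendix A.2. Write $\mathcal N(\mathcal G,\eta)$ for the largest $L_1(\mu)$ covering number of $\mathcal G$ at radius $\eta$, over all probability measures $\mu$.

The first lemma says that a Sinkhorn adversary gains little from large likelihood ratios. Block & Polyanskiy (2023) use such truncation in smoothed online learning. For $\epsilon>0$ and $b>0$, define $\Psi^b_{f,\lambda}$ by restricting the supremum in $\Psi_{f,\lambda}$ to $\kappa\le e^bQ_x$. Let $k_{f,\lambda}(x)$ be the KL divergence from $Q_x$ of the Gibbs maximizer $\kappa\propto e^{f/\tau}Q_x$.

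**Lemma 3.1 (Clipped envelopes).** *We have $0\le\Psi_{f,\lambda}-\Psi^b_{f,\lambda}\le k_{f,\lambda}/b$, and $\Psi^b_{f,\lambda}=\Psi_{f,\lambda}$ if $b\ge1/\tau$. If $\mathcal F\subseteq[0,1]^{\mathcal Z}$ has pseudo-dimension at most $d$, then for $\eta\in(0,1]$,*

$$\log\mathcal N\big(\{\Psi^b_{f,\lambda}:f\in\mathcal F,\lambda>0\},\eta\big)\le Cd\,\big(b+\log(e/\eta)\big).$$

The second lemma aggregates policies into a policy. Fix $\lambda$ and write $\Psi_r=\Psi_{e_r,\lambda}$. A *marked example* is a pair $(x,t)$ with $t\in\{0,1/n,\dots,1\}$, and $r$ *fits* it if $\Psi_r(x)\le t$.

Let $W$ be a list of marked examples, all fitted by one member of $\mathcal R$. For each sublist $T$, choose $r_T\in\mathcal R$ fitting $T$, by a fixed rule that ignores the order of $T$. Let $T$ retain each entry independently with probability $1/2$, and put

$$\bar e_W(z)=\mathbb E_T\,e_{r_T}(z).$$

At every prompt, the comparisons with $\bar e_W<1/N$ form an acyclic directed graph. Indeed, the margins around a cycle sum to zero, so every $r_T$ errs on one of its at most $N$ arcs. This is the classical acyclicity of supermajority rule (Ferejohn & Grether, 1974; Greenberg, 1979). A fixed topological sorting rule therefore gives a reward $g_W$ such that

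$$e_{g_W}(z)=1\quad\Longrightarrow\quad\bar e_W(z)\ge1/N.\tag{3}$$

**Lemma 3.2 (Supermajority aggregation).** *Let $\epsilon\ge0$ and $r^\star\in\mathcal R$. Form $W$ from $m\ge1$ independent draws from $P_o$, marking each $x$ with $\lceil n\Psi_{r^\star}(x)\rceil/n$. Then*

$$\mathbb E\,P_o(\Psi_{g_W}-\Psi_{r^\star})_+\le\frac{CdN\log(2m)}{m}+\tau\log(2N)+\frac1n.$$

The proof adapts the leave-one-out analysis of Montasser (2026) and the binomial bagging of Hanneke & Shaeiri (2026).

The third lemma drives the lower bound. Consider the complete binary tree of depth $D$. A *cut* is a set of edges that meets each root-to-leaf path exactly once. The labelling below is in the spirit of tree codes (Schulman, 1996).

**Lemma 3.3 (Expanding labels).** *For every $D\ge1$, the edges can be labelled from $[M]$, where $M=2^{14}D$, so that:*

1. *the set $B_u$ of labels on the path to any leaf $u$ has size $D$;*
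2. *every subtree that contains the root and has $t\le2D$ edges carries at least $2t/3$ distinct labels;*
3. *for every $B\subseteq[M]$ with $|B|<D$, some cut with at most $2D+1$ edges has no label in $B$.*

We will turn each leaf into a hypothesis and each short cut into a Condorcet cycle. Part 3 then forces every policy to be vulnerable on as many labels as a hypothesis in the class. There are $2^D$ hypotheses, yet $2D+1$ responses suffice.

## 4 FINITE-SAMPLE STATISTICAL GUARANTEES

**Theorem 4.1 (Minimax rate for robust preference learning).** *Let $d\ge2$, $N\ge2$, $\epsilon\ge0$ and $\bar\rho>0$, and put $d_{\rm eff}=d\min\{N,1+K\}$. Then*

$$\gamma\min\Big\{1,\sqrt{\frac{d_{\rm eff}}n}\Big\}\le\mathfrak M_n\le C\log^2n\,\sqrt{\frac{d_{\rm eff}}n}.\tag{4}$$

*If $\min\{N,K\}\ge64$, the lower bound holds with finitely many prompts, a two-valued cost, and rewards consisting of a known feature plus one threshold unit. If also $n\le d\min\{N,K\}/15$, it holds for noise-free distributions, whose support is ordered correctly by one member of $\mathcal R$.*

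The upper bound combines Proposition 5.1 with the following result.

**Theorem 4.2 (Sinkhorn minimization beyond log-linear policies).** *Let $\epsilon>0$, let Assumption 2.1 hold, and let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ have pseudo-dimension at most $d$, where $d\ge1$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big|F_{P_{o,n}}(f)-F_{P_o}(f)\big|\le C\log n\,\sqrt{\frac{d(1+K)}n}.\tag{5}$$

*Any $1/n$-approximate minimizer of $F_{P_{o,n}}$ over $\mathcal F$ has expected excess robust risk of the same order.*

The theorem applies to the errors $e_r$. If the margins are bounded by $h_{\max}$ and have pseudo-dimension at most $d$, it also applies to $\ell_r/\log(1+e^{h_{\max}})$, and hence to exact SDPO. The dependence on $K$ cannot be improved for such methods.

**Proposition 4.3 (Tightness for the DPO loss).** *For every $d\ge1$, $\epsilon\ge0$, $\bar\rho>0$ and $n$, there is an instance with two responses and with margins in $\{-1,1\}$ of pseudo-dimension at most $d$ that has the following property. Every learner with outputs in $\mathcal R$ has, for some $P_o$, expected excess robust DPO loss at least $\gamma\min\{1,\sqrt{d(1+K)/n}\}$. In particular, WDPO has no rate that depends only on $d$ and $n$.*

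The proofs are in Appendices A.3 and A.4.

**Remark 4.4 (Transitivity is the cause).** Suppose that the learner may output any set of accepted comparisons with no cycle of length at most $k$, where $2\le k\le N$, and errs on the remaining comparisons. Then (4) holds with $k$ in place of $N$. The upper bound uses the accepted set $\{\bar e_W<1/k\}$, and the lower bound uses only cycles of length at most $k$. The proofs are otherwise unchanged. For $k=2$, which is pairwise classification, the rate is $\sqrt{d/n}$ up to logarithms for all $N$ and $\epsilon$.

**Remark 4.5 (Why log-linear policies hide the effect).** Let $r_\theta=\theta^\top\psi$, with $\theta$ in a convex subset of $\mathbb R^p$. The law of the bagged parameter has a centerpoint, meaning that every closed halfspace containing it has probability at least $1/(p+1)$. The corresponding reward satisfies (3) with $p+1$ in place of $N$. Our upper bound then depends on neither $N$ nor $K$.

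**Remark 4.6 (Scope of the lower bound).** Many prompts are necessary for the lower bound. If $\mathcal Z$ is finite, there are at most $(e|\mathcal Z|)^d$ error sets by Sauer's lemma. A union bound in (2) then gives the rate $\sqrt{d\log(n|\mathcal Z|)/n}$.

## 5 SUPERMAJORITY ALGORITHM

Lemma 3.2 needs marks from the unknown best policy. Following Hopkins et al. (2022), we enumerate all markings of a subsample and select a candidate on fresh data. A single subsample size would lose the square-root rate, so we select along a chain of increasing sizes.

**Algorithm 1: Supermajority aggregation with chained selection**

**Require:** Two independent samples of size $n$, the class $\mathcal R$, and $(c,\nu,\epsilon,\bar\rho)$.

1. Put $\Delta=\log n\sqrt{dN/n}$. If $\Delta>1/18$, return any policy.
2. Let $J$ be the largest integer with $2^J\Delta\le1/18$. For $0\le j\le J$, put $\alpha_j=2^j\Delta$ and $m_j=\lceil2^jdN\log n\rceil$.
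3. For each $\lambda\in\Lambda$ and each $j$, define a class $\mathcal R_{\lambda,j}$. If $\lambda\epsilon\log(2N)>2^{-j}$, it is $\mathcal R$. Otherwise it consists of all $g_W$, where $W$ marks the first $m_j$ points of the first sample and is fitted by a member of $\mathcal R$.
4. Let $P_n$ be the empirical distribution of the second sample. Over $\lambda\in\Lambda$, $0\le k\le J$ and $g_j\in\mathcal R_{\lambda,j}$, minimize to within $1/n$ the score
$$\lambda\bar\rho+P_n\Psi_{g_k}+3\sum_{j=0}^k\alpha_jP_n\big|\Psi_{g_j}-\Psi_{g_{j-1}}\big|,\qquad\Psi_{g_{-1}}:=0.$$

**Ensure:** The policy with reward $g_k$.

**Proposition 5.1.** *Under Assumptions 2.1 and 2.4, for every $\epsilon\ge0$, Algorithm 1 has expected excess robust preference error at most $C\log^2n\sqrt{dN/n}$.*

The algorithm is not computationally efficient. Its purpose is to identify the statistical rate.

## 6 CONCLUSION

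For general VC policy classes, the worst-case cost of robust preference accuracy is governed, up to logarithms, by the smaller of the number of responses and the adversary's information budget. This cost comes from requiring a transitive output. It separates the Sinkhorn and Wasserstein problems for every learning algorithm, not only for their empirical minimizers. Our results assume a known reference measure and do not cover the minibatch implementation of SDPO. For the DPO loss itself, our lower bound covers only learners that stay in the class. Removing the logarithms and finding an efficient aggregation rule remain open.

## A ADDITIONAL THEORETICAL DETAILS

### A.1 Background

All sample spaces are countable, so no measurability issues arise. We use Fano's inequality and three standard facts.

**(F1)** (Haussler, 1992.) If $\mathcal F\subseteq[0,1]^{\mathcal Z}$ has pseudo-dimension at most $d$, then $\log\mathcal N(\mathcal F,\eta)\le Cd\log(e/\eta)$ for $\eta\in(0,1]$. The centers can be taken in $\mathcal F$. For binary classes, pseudo-dimension equals VC dimension.

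**(F2)** (Haussler, 1992, after Pollard.) Let $\mathcal G\subseteq[0,1]^{\mathcal Z}$, $v>0$ and $\alpha\in(0,1)$. With probability at least $1-4\mathcal N(\mathcal G,\alpha v/8)e^{-\alpha^2vn/16}$, every $g\in\mathcal G$ satisfies

$$|P_og-P_{o,n}g|\le\alpha\,(v+P_og+P_{o,n}g).$$

**(F3)** (See Anthony & Bartlett, 1999, Chapter 5.) Every learner of binary classifiers on $V$ points has, for some distribution, expected excess classification error at least $\gamma\min\{1,\sqrt{V/n}\}$.

### A.2 Proofs of the structural results

*Proof of Proposition 2.2.* The formula for $\epsilon>0$ is the Gibbs variational principle. Choosing $\kappa=Q_x$ shows that $\Psi_{f,\lambda}\ge0$. The upper bound, monotonicity and weak duality are immediate.

As a function of the radius, (1) is concave, nondecreasing and bounded on $[0,\infty)$. It therefore has a supergradient $\lambda\ge0$ at $\bar\rho$. Every kernel with finite budget then satisfies

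$$\lambda\bar\rho+\sum_xP(x)\,[\kappa_xf-\lambda D_x(\kappa_x)]\le F_P(f).$$

Optimize $\kappa_x$ on a growing finite set of points, taking $\kappa_x=Q_x$ elsewhere. This gives (2), after letting the multiplier decrease to zero if $\lambda=0$.

Rounding any $\lambda\le1/\bar\rho$ up to $\Lambda$ costs at most $1/n$. A larger $\lambda$ gives a value above $1$, whereas the first point of $\Lambda$ gives at most $1+1/n$. ∎

*Proof of Lemma 3.1.* Let $w$ be the density of the Gibbs maximizer with respect to $Q_x$. Since $w\le e^{1/\tau}$, the restriction is inactive when $b\ge1/\tau$.

In general, put $w'=\min\{e^b,\max\{w,a\}\}$. By continuity, some $a\in[0,1]$ gives $Q_xw'=1$. Let $\phi(w)=w\log w-w+1$, so that $k_{f,\lambda}(x)=Q_x\phi(w)$. Pointwise, $w'$ lies between $w$ and $1$, so $Q_x\phi(w')\le Q_x\phi(w)$. For $w\ge1$,

$$\phi(w)=\int_0^\infty(w-e^y)_+\,dy\ge b\,(w-e^b)_+.$$

Replacing $w$ by $w'$ therefore does not increase the penalty. It lowers the expectation of $f$ by at most $Q_x(w-e^b)_+\le k_{f,\lambda}(x)/b$.

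For the entropy bound, note that $|\Psi^b_{f,\lambda}(x)-\Psi^b_{f',\lambda}(x)|\le e^bQ_x|f-f'|$. Given $\mu$, use (F1) to cover $\mathcal F$ in $L_1(\sum_x\mu(x)Q_x)$ at radius $\eta e^{-b}/2$. For each center $f'$, the functions $\Psi^b_{f',\lambda}$ are pointwise ordered in $\lambda$ and take values in $[0,1]$. Their $L_1(\mu)$ distances are differences of their means, so $\lceil2/\eta\rceil$ of them form an $\eta/2$-cover. ∎

*Proof of Lemma 3.2.* Write $E_r=\{z:e_r(z)=1\}$. Say that a reward $g$ *misses* $(x,t)$ if $\Psi_g(x)>t+\tau\log(2N)$.

**Step 1: A miss has a witness.** If $g$ misses $(x,t)$, we claim that some distribution $\kappa$ supported on $E_g$ satisfies

$$\kappa(E_r)\le\frac1{2N}\quad\text{for every }r\text{ that fits }(x,t).\tag{6}$$

If $\epsilon=0$, choose $z\in E_g$ with $1-\lambda c(x,z)>t$. No reward that fits $(x,t)$ errs at $z$, so $\kappa=\delta_z$ works.

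If $\epsilon>0$, then $\Psi_r(x)=\tau\log\big(1+(e^{1/\tau}-1)Q_x(E_r)\big)$. Multiplying $Q_x(E_r)$ by $2N$ raises this expression by at most $\tau\log(2N)$. Hence $Q_x(E_g)>2N\,Q_x(E_r)$ whenever $r$ fits, and $\kappa=Q_x(\cdot\mid E_g)$ works.

**Step 2: Leave-one-out misses force errors.** Fix a list $W'$ of $m+1$ marked examples, all fitted by $r^\star$. Let $I$ be the set of indices $i$ such that $g_{W'\setminus i}$ misses entry $i$, and suppose that $I\ne\emptyset$. For $i\in I$, take a witness $\kappa_i$ and define

$$y_i(r)=\Big(\kappa_i(E_r)-\frac1{2N}\Big)_+,\qquad Y(r)=\sum_{i\in I}y_i(r).$$

Let $T$ retain each entry of $W'$ independently with probability $1/2$. By (6), $y_i(r_T)=0$ whenever $i\in T$. By (3),

$$\mathbb E[\kappa_i(E_{r_T})\mid i\notin T]=\kappa_i\,\bar e_{W'\setminus i}\ge1/N.$$

Jensen's inequality now gives $\mathbb E\,Y(r_T)\ge|I|/(4N)$.

**Step 3: The VC dimension limits these errors.** Apply (F1) to $\{e_r\}$ at radius $1/|I|$, under the average of the $\kappa_i$. This gives $\mathcal R'\subseteq\mathcal R$ with $\log|\mathcal R'|\le Cd\log(2m)$ such that every $r\in\mathcal R$ has a representative $r'\in\mathcal R'$ with $\sum_{i\in I}|y_i(r)-y_i(r')|\le1$.

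For $y\in[0,1]$, we have $(1+e^{-y})/2\le e^{-y/4}$. Thus each fixed $r'$ satisfies

$$\mathbb E\exp\Big(\frac{Y(r')}4-\sum_{i\in I\cap T}y_i(r')\Big)\le1.$$

For the representative $r_T'$ of $r_T$, the sum over $I\cap T$ is at most $1$. Summing over $\mathcal R'$ and applying Jensen's inequality gives $\mathbb E\,Y(r'_T)\le4+4\log|\mathcal R'|$. Hence $\mathbb E\,Y(r_T)\le5+4\log|\mathcal R'|$, and Step 2 yields $|I|\le CdN\log(2m)$.

**Step 4: Exchangeability.** It follows that $g_W$ misses a fresh marked example with probability at most $CdN\log(2m)/m$. On a miss, $\Psi_{g_W}-\Psi_{r^\star}\le1$. Otherwise this difference is at most $\tau\log(2N)+1/n$. ∎

*Proof of Lemma 3.3.* Label the edges from the root downward. Give each edge an independent uniform label among those not used on the path above it. This ensures part 1.

Fix a subtree that contains the root and has $t\le2D$ edges, and reveal its labels from the top down. Conditionally on the past, each label repeats an earlier one with probability at most $2D/(M-D)\le2^{-12}$. The probability of more than $t/3$ repeats is therefore at most $2^t(2^{-12})^{t/3}=8^{-t}$. The number of such subtrees is at most the Catalan number $\mathrm{Cat}_{t+1}\le4^t$. Since $\sum_{t=1}^{2D}2^{-t}<1$, some labelling satisfies part 2.

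For part 3, take the subtree reachable from the root through edges labelled in $B$. By part 1, it contains no leaf of the full tree. It has $t<2D$ edges, since otherwise part 2 would give $|B|\ge4D/3$. Exactly $t+2$ edges leave it. They form a cut, and none has its label in $B$. ∎

### A.3 Proofs of the upper bounds

*Proof of Theorem 4.2.* Put $A=\sqrt{d(1+K)/n}$. We may assume that $A\log n\le1$. Let $J\ge0$ be the least integer with $2^J\ge(1+K)/A$. Then $2^{-J}K\le A$, $d2^J/n\le2A$ and $2^J\le2n$.

**Step 1: Concentration at each clipping level.** Define

$$g_0=\Psi^1_{f,\lambda},\qquad g_j=\Psi^{2^j}_{f,\lambda}-\Psi^{2^{j-1}}_{f,\lambda}\quad(1\le j\le J).$$

These functions take values in $[0,1]$. Let $\mathcal G_j$ be the class of all $g_j$ as $f$ and $\lambda$ vary. By Lemma 3.1, $\log\mathcal N(\mathcal G_j,1/(8n))\le Cd(2^j+\log n)$. Set

$$H_j=C_1d(2^j+\log n),\qquad v_j=2(1+K)2^{-j}+\frac{4H_j}n,\qquad\alpha_j=\sqrt{\frac{H_j}{nv_j}}\le\frac12.$$

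Then $\alpha_jv_j\ge1/n$ and $\alpha_j^2v_jn=H_j$. For a large universal $C_1$, the conclusion of (F2) holds for all $j\le J$ with probability at least $1-1/n$. On this event, if either $P_og_j$ or $P_{o,n}g_j$ is at most $v_j$, rearranging (F2) gives

$$|P_og_j-P_{o,n}g_j|\le6\alpha_jv_j.\tag{7}$$

**Step 2: The budget controls every level.** Let $(P,P')$ be either ordering of $(P_o,P_{o,n})$, and fix $f$. Choose $\lambda$ to minimize $\tau K+P'\Psi_{f,\lambda}$ subject to $\tau=\lambda\epsilon\ge2^{-J}$. By (2) and monotonicity, this minimum is at most $F_{P'}(f)+A$.

The derivative of $\Psi_{f,\lambda}$ with respect to $\tau$ is $-k_{f,\lambda}$, which is bounded in absolute value by $1/\tau$. First-order optimality therefore gives $P'k_{f,\lambda}\le K$. By Lemma 3.1, $\Psi_{f,\lambda}=\sum_{j=0}^Jg_j$ and $P'g_j\le2K2^{-j}\le v_j$ for $j\ge1$. Also $P'g_0\le1\le v_0$. Weak duality for $P$ and (7) give

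$$F_P(f)-F_{P'}(f)\le A+6\sum_{j=0}^J\alpha_jv_j.$$

**Step 3: Summation.** We have

$$\alpha_jv_j\le CA\sqrt{1+2^{-j}\log n}+\frac{Cd(2^j+\log n)}n.$$

The sum over $j$ is at most $C(A\log n+d\log^2n/n)\le CA\log n$. The exceptional event contributes at most $1/n$, which proves (5). The excess risk of an approximate minimizer is at most twice the uniform deviation plus $1/n$. ∎

*Proof of Proposition 5.1.* We may assume that $\Delta\le1/18$. Then $m_J\le n$, $J\le\log_2n$ and $1/n\le\Delta\le2^{-J}\le36\Delta$. Write $P=P_o$.

**Step 1: Entropy of the candidates.** Condition on the first sample. A class built from markings has at most $(n+1)^{m_j}$ members. At any other level, $1/\tau<2^j\log(2N)$, and Lemma 3.1 applies with $b=2^j\log(2N)$. In both cases,

$$\log\mathcal N\big(\{\Psi_g:g\in\mathcal R_{\lambda,j}\},1/(2n)\big)\le C2^jdN\log^2n=C2^jn\Delta^2.$$

**Step 2: The score controls the robust error.** Consider the differences $\delta_j=\Psi_{g_j}-\Psi_{g_{j-1}}$ between consecutive levels. Apply (F2) to their positive and negative parts, with $\alpha=\alpha_j$ and $v=C_12^{-j}$. Here $\alpha v=C_1\Delta$ and $\alpha^2vn=C_12^jn\Delta^2$. For a large universal $C_1$, all these inequalities hold for all $\lambda$ and $j$ with probability at least $1-1/n$.

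On this event, both $|(P-P_n)\delta_j|$ and $|(P-P_n)|\delta_j||$ are at most $2C_1\Delta+\alpha_j(P|\delta_j|+P_n|\delta_j|)$. Since $\alpha_j\le1/18$, it follows that

$$|(P-P_n)\delta_j|\le C\Delta+3\alpha_j\min\{P|\delta_j|,P_n|\delta_j|\},\qquad P_n|\delta_j|\le2P|\delta_j|+C\Delta.$$

Now $\Psi_{g_k}=\sum_{j\le k}\delta_j$. With (2), every chain therefore satisfies

$$\mathrm{Err}_P(g_k)\le\text{score}+C(J+1)\Delta,\tag{8}$$

$$\text{score}\le\lambda\bar\rho+P\Psi_{g_k}+9\sum_{j\le k}\alpha_jP|\delta_j|+C(J+1)\Delta.\tag{9}$$

**Step 3: Some chain has a small score.** Fix $r^\star\in\mathcal R$, and choose $\lambda\in\Lambda$ with $\lambda\bar\rho+P\Psi_{r^\star}\le\mathrm{Err}_P(r^\star)+1/n$. At levels built from markings, let $g_j=g_W$ with the marks of Lemma 3.2. At the other levels, let $g_j=r^\star$. Put

$$\xi_j^+=P(\Psi_{g_j}-\Psi_{r^\star})_+,\qquad\xi_j^-=P(\Psi_{r^\star}-\Psi_{g_j})_+.$$

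Lemma 3.2 gives $\mathbb E\,\xi_j^+\le C2^{-j}$ for every $j$.

Let $k$ be the first index with $\xi_k^-\ge2\xi_k^+$, or $k=J$ if there is none. For $j<k$, we have $P|\Psi_{g_j}-\Psi_{r^\star}|\le3\xi_j^+$. Use the triangle inequality, together with $P|\delta_0|\le1$, $\alpha_{j+1}=2\alpha_j$ and $9\alpha_k\le1/2$. This gives

$$9\sum_{j\le k}\alpha_jP|\delta_j|\le9\Delta+81\sum_{j\le J}\alpha_j\xi_j^++\frac{\xi_k^-}2.$$

Moreover, $P\Psi_{g_k}=P\Psi_{r^\star}+\xi_k^+-\xi_k^-$, and $\xi_k^+-\xi_k^-/2\le\xi_J^+$ by the choice of $k$. By (8) and (9), the output $\hat r$ satisfies

$$\mathrm{Err}_P(\hat r)\le\mathrm{Err}_P(r^\star)+\xi_J^++81\sum_{j\le J}\alpha_j\xi_j^++C(J+1)\Delta$$

on the event of Step 2. Taking expectations bounds the excess over $r^\star$ by $C(J+1)\Delta\le C\log^2n\sqrt{dN/n}$. Since $r^\star$ was arbitrary, the claim follows. ∎

*Proof of the upper bound in Theorem 4.1.* If $1+K\le N$, apply Theorem 4.2 to $\{e_r:r\in\mathcal R\}$. Otherwise, split the sample in half and apply Proposition 5.1. Splitting changes only the constant, and the bound is trivial for $n<6$. ∎

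### A.4 Proofs of the lower bounds

**Lemma A.1 (Cluster costs).** *Partition a finite $\mathcal Z$ into clusters $\mathcal C$ with $\log|\mathcal C|<K$. Let $c$ equal $0$ within a cluster and $\bar c$ between clusters. Let $\nu$ give all clusters equal mass and be uniform within each. Let $R_P(r)$ be the probability that the cluster of $x\sim P$ contains an error of $r$. For every $\zeta>0$, if $\bar c$ is large enough, then*

$$R_P(r)\le\mathrm{Err}_P(r)\le R_P(r)+\zeta\quad\text{for all }P\text{ and }r.$$

*Proof.* If $\epsilon=0$, moves within a cluster are free, and at most $\bar\rho/\bar c$ of the mass can leave its cluster.

If $\epsilon>0$, then $Q_x$ spreads mass $1-q$ uniformly over the cluster $\mathcal C$ of $x$. Here $q$ does not depend on $x$ and tends to zero as $\bar c\to\infty$. A point mass in $\mathcal C$ has divergence $\log(|\mathcal C|/(1-q))\le K$ for small $q$. Thus all moves within clusters are feasible.

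If $\kappa_x$ puts mass $p$ outside $\mathcal C$, data processing gives $\mathrm{KL}(\kappa_x\|Q_x)\ge p\log(1/q)-\log2$. So at most $(K+\log2)/\log(1/q)$ of the mass can leave its cluster. ∎

It therefore suffices to prove lower bounds for $R_P$, and then to take $\zeta$ small compared with the bound.

*Proof of the lower bound in Theorem 4.1.* First suppose that $\min\{N,K\}<64$. Take $d$ prompts and singleton clusters. Let $\mathcal R$ realize all $2^d$ orderings of two fixed responses, with all other responses in a fixed order below them. Its VC dimension is $d$, and (F3) proves the claim.

Now suppose that $\min\{N,K\}\ge64$. Put

$$D=\lfloor\min\{N,K\}/4\rfloor\ge16,\qquad V=\lfloor d/2\rfloor,$$

so that $VD\ge d\min\{N,K\}/15$. Take the labelling of Lemma 3.3, and number the leaves $1,\dots,2^D$ from left to right. Call a cut *short* if it has at most $2D+1$ edges. Note that $2D+1\le N$.

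**Step 1: Prompts and policies.** The prompts are divided into $V$ blocks. Each block has one prompt $s$ for every short cut. If this cut has $L$ edges, it partitions the leaves into intervals $(\psi_{l-1},\psi_l]$, where

$$0=\psi_0<\psi_1<\dots<\psi_L=2^D,\qquad L\ge2.$$

Give response $a_l$ the feature $\psi(s,a_l)=\psi_l$ for $0\le l<L$, and give the other responses the feature $0$. For $u=(u_1,\dots,u_V)\in[2^D]^V$ and $s$ in block $j$, define

$$r_u(s,a)=\psi(s,a)+2^D\,\mathbf 1\{\psi(s,a)<u_j\}.\tag{10}$$

The indicator is a single linear threshold unit in the feature $\psi$ and the one-hot encoding of the block. Let $\mathcal R$ consist of all $r_u$.

To the $l$-th edge of the cut, associate the comparison $z_l=(s,a_l,a_{l-1})$ for $l<L$, and $z_L=(s,a_0,a_{L-1})$. These comparisons form a cycle, so *every* reward errs on one of them. By (10), $r_u$ errs on $z_l$ exactly when $u_j\in(\psi_{l-1},\psi_l]$. Equivalently, the $l$-th edge lies on the path to $u_j$.

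For each block $j$ and label $i\in[M]$, add one more prompt $s$ to block $j$. Give $a_1$ the feature $2^D+1$, give every other response the feature $2^D$, and keep definition (10). Every $r_u$ is correct on the *anchor* comparison $(s,a_1,a_0)$.

**Step 2: The VC dimension is at most $d$.** For any comparison in block $j$, the margin of $r_u$ depends only on whether $u_j$ lies in some interval. Three intervals divide the line into at most seven pieces, so no three comparisons in one block are shattered. The VC dimension is therefore at most $2V\le d$.

**Step 3: Clusters and distributions.** Cluster $(j,i)$ consists of its anchor and all cycle comparisons in block $j$ whose edge has label $i$. Every other comparison is a singleton cluster.

A short cut is determined by the subtree above it, which has at most $2D-1$ edges. There are thus at most $16^D/3$ short cuts. Each cluster has at most $(D+1)16^D<e^{4D}\le e^K$ points, so Lemma A.1 applies.

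Put $\eta=\min\{1,\sqrt{VD/n}\}$. Under $P_u$, choose a block $j$ uniformly, then a label $i$ with probability

$$p_{u_j}(i)=\frac{1-\eta\,\mathbf 1\{i\in B_{u_j}\}}{M-\eta D},$$

and finally a uniform point of cluster $(j,i)$. In block $j$, the reward $r_u$ errs only in clusters with labels in $B_{u_j}$. If $n\le VD$, then $\eta=1$ and these clusters have probability zero. This gives the noise-free property in the theorem.

**Step 4: A good policy reveals the hidden leaves.** Let $\hat r$ be any reward. Let $\hat B_j$ be the set of labels $i$ for which it errs somewhere in cluster $(j,i)$. It errs on every cycle, so $\hat B_j$ contains a label from every short cut. Part 3 of Lemma 3.3 gives $|\hat B_j|\ge D$. Consequently,

$$\begin{aligned}R_{P_u}(\hat r)-R_{P_u}(r_u)&\ge\frac1V\sum_{j=1}^V\frac{|\hat B_j|-D+\eta\,|B_{u_j}\setminus\hat B_j|}{M-\eta D}\\&\ge\frac\eta{VM}\sum_{j=1}^V|\hat B_j\setminus B_{u_j}|.\end{aligned}\tag{11}$$

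The last step uses $\eta\le1$ and the identity $|\hat B_j|-D+|B_{u_j}\setminus\hat B_j|=|\hat B_j\setminus B_{u_j}|$.

Let $\mathcal U$ contain one leaf below each vertex of depth $\lceil D/4\rceil$. The paths to two distinct leaves $w,w'\in\mathcal U$ together have more than $7D/4$ edges and at most $2D$ edges. By part 2 of Lemma 3.3, they carry more than $7D/6$ labels, so $|B_{w'}\setminus B_w|>D/6$. Since $|\hat B_j|\ge|B_{w'}|$,

$$\frac D6<|B_{w'}\setminus\hat B_j|+|\hat B_j\setminus B_w|\le|\hat B_j\setminus B_{w'}|+|\hat B_j\setminus B_w|.$$

Hence at most one $w\in\mathcal U$ satisfies $|\hat B_j\setminus B_w|\le D/12$.

**Step 5: The leaves cannot be recovered.** Draw $u_1,\dots,u_V$ independently and uniformly from $\mathcal U$. Put $\delta=D/M=2^{-14}$. For every leaf $w$,

$$\mathrm{KL}(p_w\|\mathrm{Unif}[M])\le\chi^2(p_w\|\mathrm{Unif}[M])=\frac{\eta^2\delta(1-\delta)}{(1-\eta\delta)^2}\le2\eta^2\delta.$$

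Condition on the leaves of the other blocks, and compare with the distribution in which block $j$ has uniform labels. The mutual information between $u_j$ and the sample is then at most $2n\eta^2\delta/V\le2\delta D$.

We have $\log|\mathcal U|\ge(D/4)\log2$ and $D\ge16$. By Fano's inequality, every estimator of $u_j$ fails with probability at least

$$1-\frac{2\delta D+\log2}{(D/4)\log2}\ge\frac12.$$

By Step 4, any learner therefore has $|\hat B_j\setminus B_{u_j}|>D/12$ with probability at least $1/2$. Substituting into (11), its expected excess in $R_{P_u}$, averaged over $u$, is at least $\eta\delta/24$.

Apply Lemma A.1 with $\zeta=\eta\delta/48$. For some $u$, the expected excess robust error is at least $\eta\delta/48$. Since $VD\ge d_{\rm eff}/30$, this proves (4). ∎

*Proof of Proposition 4.3.* We adapt the construction of Montasser et al. (2019). Let $D=\lceil K\rceil$ if $\epsilon>0$, and $D=n$ if $\epsilon=0$.

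The prompts are triples $(j,i,w)\in[d]\times[D]\times\{0,1\}^D$. Each has a designated comparison $z_{j,i,w}$ of the two responses. For $u\in(\{0,1\}^D)^d$, let $r_u$ have margin $-1$ on $z_{j,i,w}$ if $w=u_j$, and margin $+1$ otherwise. Two comparisons with the same $j$ show at most three patterns, so the pseudo-dimension is at most $d$.

For $b\in\{0,1\}$, let cluster $(j,i,b)$ consist of all $z_{j,i,w}$ with $w_i=b$. The reversed comparisons are singleton clusters. The clusters have size at most $2^{D-1}$, so Lemma A.1 applies.

The reward $r_u$ errs in cluster $(j,i,b)$ exactly when $b=u_{j,i}$. Take distributions that are uniform within these clusters. Minimizing $R_P$ over $\mathcal R$ is then ordinary binary classification on the $dD$ points $(j,i)$, with label $b$ and classifier $1-u_{j,i}$. By (F3), the expected excess is at least $\gamma\min\{1,\sqrt{dD/n}\}$ for some such distribution.

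Finally, margins in $\{-1,1\}$ give $\ell_r=\log(1+e^{-1})+e_r$. Within $\mathcal R$, the excess robust DPO loss therefore equals the excess robust error. Taking $\zeta$ small in Lemma A.1 completes the proof. ∎
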